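# A One-Shot Rounding for Directed Sparsest Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short new proof of the theorem of Hajiaghayi and Räcke that the LP relaxation of Sparsest Cut in $n$-node directed graphs can be rounded with a loss of $O(\sqrt n)$. Their proof cuts the source-target pairs one after another and amortizes the cost over the rounds. We label the nodes once and then define all candidate cuts by a single explicit rule. The algorithm is deterministic, allows arbitrary capacities and demands, and loses a factor of at most $8\sqrt n$, under the usual convention that every target is reachable from its source.

**Keywords:** directed sparsest cut, LP rounding, flow-cut gap, random shifts.

## 1 Introduction

Let $G=(V,E)$ be a directed graph on $n$ nodes with capacities $c:E\to\mathbb R_{>0}$. We are given pairs $(s_1,t_1),\dots,(s_k,t_k)$ with demands $\mathrm{dem}(i)>0$, where $t_i\ne s_i$ and $t_i$ is reachable from $s_i$.[^1] A *cut* $C\subseteq E$ *separates* a pair if it contains an edge of every path from the source to the target. Write $c(C)$ for the total capacity of $C$ and $\mathrm{dem}(C)$ for the total demand it separates. In the *Sparsest Cut Problem* we seek a cut of least *sparsity* $c(C)/\mathrm{dem}(C)$.

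For the related Minimum Multicut Problem, in which all pairs must be separated, Cheriyan, Karloff, and Rabani [CKR01] obtained the approximation ratio $O(\sqrt{n\log n})$, and Gupta [Gup03] reduced it to $O(\sqrt n)$. The standard reduction from Sparsest Cut to Multicut costs a logarithmic factor. Hajiaghayi and Räcke [HR06] avoided this loss and proved the ratio $O(\sqrt n)$ for Sparsest Cut. Randomized algorithms with considerably longer analyses have since reached $\tilde O(n^{11/23})$ [AAC07] and $n^{1/3+o(1)}$ [BS26]. All these bounds are relative to the natural LP relaxations, whose gap can be $\tilde\Omega(n^{1/7})$ [CK09].

The simplest proof of the $O(\sqrt n)$ bound for Sparsest Cut that we know of is the one in [HR06]. (A streamlined sketch of Gupta's argument appears in [BS26], for node multicuts with uniform costs and lengths.) That proof sorts the pairs by LP distance and cuts each pair in the subgraph left by the earlier ones. Gupta's charging argument, applied on both sides of each cut, bounds the number of rounds in which an edge takes part. The outcome is a new length function, which a second rounding procedure turns into a cut.

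In this paper we give a proof with no ordering of the pairs, no sequence of subgraphs, no charging argument, and no second rounding. We define one cut for each radius directly, so that its cost can be read off from the definition. The proof consists of one extremal choice (Lemma 2) and one telescoping product (Lemma 3).

Several ingredients are borrowed. Deleting long edges and cutting at a given distance from a node are the basic operations of [CKR01, Gup03, HR06]. Our final averaging over the radius is standard and plays the role of Lemma 3 in [HR06]. Selecting a center by a randomly shifted distance, and comparing it with the nodes of a shortest path, follows work on undirected low-diameter decompositions [BGK+11, MPX13]. Random priorities along paths also appear in hub labeling [KV17]. We derandomize by the method of conditional expectations. To our knowledge, the rounding rule and its analysis by heavy-tailed shifts are new.

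[^1]: This convention is also implicit in [HR06]. A pair without a path makes the LP value zero, so no bound relative to the LP could hold. Such a pair is never counted as separated in [HR06], and it can be discarded without changing the cut problem.

## 2 The algorithm

The standard relaxation, which is the dual of Maximum Concurrent Flow, assigns a length $d(e)$ to each edge. All paths in this paper are directed and simple, and $d(p):=\sum_{e\in p}d(e)$ is the length of a path $p$.

$$
\begin{array}{lll}
\text{minimize} & W(d):=\sum_{e\in E}c(e)d(e) & \\
\text{subject to} & d(p)\ge z_i & \forall i,\ \forall\ s_i\text{-}t_i\text{ paths } p\\
& \sum_i \mathrm{dem}(i)\,z_i=1 & \\
& d(e)\ge 0,\quad z_i\ge 0 &
\end{array}
\tag{LP}
$$

This program can be solved in polynomial time, with shortest paths as a separation oracle. Its optimal value $\phi$ is at most the sparsity of any cut $C$, as we see by giving length $1/\mathrm{dem}(C)$ to the edges of $C$ and length $0$ to all others. The following theorem therefore yields an $8\sqrt n$-approximation.

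**Theorem 1** *There is a deterministic polynomial-time algorithm that, for any instance in which each $t_i$ is reachable from $s_i$, finds a cut of sparsity at most $8\sqrt n\cdot\phi$.*

Fix nonnegative edge lengths $d$, write $d(u,v)$ for the distance from $u$ to $v$, and put $L:=\lfloor 2\sqrt n\rfloor$. The *size* of a path $p$ is
$$\max\Big\{d(p),\ L\cdot\max_{e\in p}d(e)\Big\},$$
and a single node is a path of size $0$. Thus a path has size at most $r$ exactly when its length is at most $r$ and none of its edges is longer than $r/L$. Let $B_r(u)$ be the set of nodes that $u$ reaches by such a path.

Whenever $x$ is reachable from $u$, fix a $u$-$x$ path $p_{ux}$ of minimum size. To find one, compute for each edge length $\theta$ a shortest $u$-$x$ path among the edges of length at most $\theta$, and keep the path of least size.

A *labeling* is a map $h:V\to\{1,\dots,L\}$. Given a labeling, call a path $w_0,w_1,\dots,w_m$ *active* if
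$$m\ge L\qquad\text{and}\qquad h(w_j)\le h(w_0)+j\quad\text{for all } j .$$

**The rounding rule.** For $r\ge0$, the cut $C_r$ consists of the edges $e=(x,y)$ such that

* (a) $r<L\cdot d(e)$, or
* (b) $d(p_{ux})\le r<d(p_{ux})+d(e)$ for some node $u$ whose path $p_{ux}$ is active.

Informally, we cut the long edges and the boundary of every ball, but a center may cut an edge only if its path to that edge is active. We first show that this suffices to separate distant pairs, whatever the labels are.

**Lemma 2** *For every labeling and every $r>0$, the cut $C_r$ contains an edge of every path whose first node $s$ and last node $t$ satisfy $d(s,t)\ge 2r$.*

**Proof.** Let $P$ be such a path. By (a) we may assume that all its edges have length at most $r/L$. Let $U$ be the set of nodes $u$ for which $B_r(u)$ meets $P$. Every node of $U$ reaches $t$. Choose $u\in U$ to maximize
$$d(u,t)+\frac rL\,h(u).$$
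Since $s\in U$ and any two labels differ by less than $L$, we have $d(u,t)>d(s,t)-r\ge r$. Hence $t\notin B_r(u)$, and $P$ has an edge $e=(x,y)$ with $x\in B_r(u)$ and $y\notin B_r(u)$. We check that $e$ and $u$ satisfy (b).

The path $p_{ux}=(w_0,\dots,w_m)$ has size at most $r$. Appending $e$ gives a walk from $u$ to $y$ with $m+1$ edges, each of length at most $r/L$. As $y\notin B_r(u)$, this walk is longer than $r$. Therefore
$$d(p_{ux})\le r<d(p_{ux})+d(e)\qquad\text{and}\qquad m\ge L .$$
Each $w_j$ belongs to $U$, because the part of $p_{ux}$ from $w_j$ to $x$ also has size at most $r$. The choice of $u$ and the triangle inequality give
$$\frac rL\big(h(w_j)-h(u)\big)\ \le\ d(u,t)-d(w_j,t)\ \le\ d(u,w_j)\ \le\ \frac rL\,j .$$
So $p_{ux}$ is active, and $e\in C_r$. ∎

It remains to choose labels that leave few paths active. Let $N(x)$ be the number of nodes $u$ for which $p_{ux}$ exists and is active.

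**Lemma 3** *In deterministic polynomial time we can find a labeling with*
$$\sum_{e=(x,y)\in E}c(e)d(e)N(x)\ \le\ 2\sqrt n\cdot W(d).$$

**Proof.** Choose the labels independently, with $\Pr[h(v)\le a]=\frac a{a+2}$ for $a=0,\dots,L-1$. A label $a<L$ then has probability $\frac2{(a+1)(a+2)}$, and the label $L$ has probability $\frac2{L+1}$.

Consider a path $w_0,\dots,w_m$ with $m\ge L$. If $h(w_0)=a<L$, the path is active exactly when $h(w_j)\le a+j$ for $j=1,\dots,L-1-a$. Its nodes are distinct, so this has conditional probability
$$\prod_{b=a+1}^{L-1}\frac b{b+2}=\frac{(a+1)(a+2)}{L(L+1)} .$$
The path is therefore active with probability
$$\frac2{L+1}+\sum_{a=1}^{L-1}\frac{2}{L(L+1)}\ <\ \frac4{L+1}\ <\ \frac2{\sqrt n}.$$
Hence $\mathbf E[N(x)]\le2\sqrt n$ for every $x$, and the claimed inequality holds in expectation.

Now fix the labels one at a time, each time choosing a value that minimizes the conditional expectation of the left-hand side. This expectation never increases. It can be computed in polynomial time, because at every stage each of the at most $n^2$ paths $p_{ux}$ is active with probability $\sum_a\Pr[h(w_0)=a]\prod_{j\ge1}\Pr[h(w_j)\le a+j]$ if it has at least $L$ edges, and with probability $0$ otherwise. ∎

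The theorem follows by averaging over the radius.

**Proof of Theorem 1.** The algorithm computes an optimal solution $d$ of (LP), takes the labeling of Lemma 3, and returns the sparsest cut $C_r$ with $\mathrm{dem}(C_r)>0$.

By definition, the radii $r$ for which an edge $e=(x,y)$ lies in $C_r$ form the union of one half-open interval of length $L\,d(e)$ and $N(x)$ half-open intervals of length $d(e)$. It suffices to try the endpoints of these intervals, so the running time is polynomial. Adding up their lengths gives
$$\int_0^\infty c(C_r)\,dr\ \le\sum_{e=(x,y)\in E}c(e)d(e)\big(L+N(x)\big)\ \le\ 4\sqrt n\cdot\phi .$$
By Lemma 2, the pair $(s_i,t_i)$ is separated whenever $0<r\le d(s_i,t_i)/2$. Since $d(s_i,t_i)\ge z_i$,
$$\int_0^\infty \mathrm{dem}(C_r)\,dr\ \ge\ \frac12\sum_i\mathrm{dem}(i)\,d(s_i,t_i)\ \ge\ \frac12 .$$
In particular, some $C_r$ separates positive demand. If the returned cut has sparsity $\sigma$, then $\sigma\cdot\mathrm{dem}(C_r)\le c(C_r)$ for all $r$. Integrating gives $\sigma\le8\sqrt n\cdot\phi$. ∎
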